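\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\GC}{\mathrm{GapClique}}

\title{The Running Time of Community Recovery\\ with more than $\sqrt n$ Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Stochastic Block Model (SBM) with $n$ nodes and $K\gg\sqrt n$ communities, recovery is possible below the Kesten--Stigum (KS) threshold. Carpentier, Giraud and Verzelen reached the low-degree threshold at density $q=n^{-1/r}$ by counting blow-ups of a cycle. The exponent of their running time grows with $r$. Low-degree lower bounds cannot tell whether this is necessary, since they say nothing once low-degree polynomials succeed.

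We show that this cost is shared by every successful low-degree polynomial, under worst-case complexity assumptions. For $K\ge n^{1/2+\epsilon}$ and any signal strength, we prove that:\\
1- A circuit computing a low-degree polynomial that recovers the communities, even weakly, yields a circuit that approximates Clique in the worst case;\\
2- If 3SAT with $N$ clauses requires circuits of size $2^{N^{1-o(1)}}$, and $r=(\log n)^a$ with $0<a<1$, then such polynomials require size $n^{r^{1-o(1)}}$. Motif counting achieves $n^{O(r)}$.\\
For $a\le1/2$, polynomials of degree $O(\log n)$ thus recover the communities, yet none of them can be evaluated in polynomial time. At these densities, the barrier for efficiently computable polynomials returns to the KS threshold. The reduction also applies to the detection of any subgraph planted on $n^{1/2-\epsilon}$ nodes.
\end{abstract}

\section{Introduction}

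The Stochastic Block Model is the standard test case for the computational limits of network analysis. Each of $n$ nodes receives one of $K$ hidden labels. Two nodes are linked with probability $p$ if their labels agree, and with probability $q$ otherwise. The task is to recover the labels from the graph. We write $\lambda=p-q$.

For fixed $K$, Decelle et al.~\cite{DKMZ} predicted that efficient recovery starts at the Kesten--Stigum threshold
\begin{equation}\label{eq:KS}
n\lambda^2>K\lambda+K^2q.
\end{equation}
Algorithms reaching it were found in~\cite{Mas,MNS,AS}. Chin, Mossel, Sohn and Wein~\cite{CMSW} proved that low-degree polynomials fail below it whenever $K\le n^{1/2-\epsilon}$. They also discovered that it can be crossed in sparse graphs when $K\gg\sqrt n$, and proposed the threshold
\begin{equation}\label{eq:new}
\lambda\approx q^{1-\log_n(K)},
\end{equation}
an analogue of the log-density threshold of~\cite{BCCFV}. Carpentier, Giraud and Verzelen proved that low-degree polynomials fail below~\eqref{eq:new} at all densities~\cite{CGV1}. They then showed that counting blow-ups of a cycle succeeds above~\eqref{eq:new} when $q\asymp n^{-1/r}$, for rational $r>1$~\cite{CGV2}.

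These results determine the degree needed for recovery, but not the time. Slightly above~\eqref{eq:new}, the motif of~\cite{CGV2} has $O(r)$ nodes and $O(r^2)$ edges, and enumerating its copies takes time $n^{O(r)}$. When $r=\sqrt{\log n}$, the degree is logarithmic and the enumeration is superpolynomial. In sparse graphs, the same difficulty disappears once the count is replaced by another polynomial, obtained from non-backtracking walks or color coding~\cite{MNS,AYZ,HS}. Does such a replacement exist here? The authors of~\cite{CGV2} suggest that optimal algorithms differ fundamentally from spectral methods, but no running-time lower bound supported this.

Our main contributions are:
\begin{enumerate}
\item An unconditional reduction from worst-case approximation of Clique to the evaluation of \emph{any} low-degree polynomial that recovers the communities (Theorem~\ref{thm:main}). We assume no symmetry and no bound on the coefficients.
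\item Conditional lower bounds of the form $n^{r^{1-o(1)}}$, nearly matching motif counting, for growing $r$ (Corollary~\ref{cor:dense}) and for large fixed $r$ (Corollary~\ref{cor:fixed}).
\end{enumerate}
The bounds concern algorithms that evaluate a low-degree polynomial exactly on every graph. They do not establish hardness of the SBM for all algorithms.

Whether successful low-degree polynomials can be computed efficiently is a general question about the framework~\cite[Sections 4.2 and 6.1]{Wein}. The counterexamples of~\cite{BHJK,Mao} go in the opposite direction: polynomials fail while another algorithm succeeds. The closest lower bounds concern exact counts of prescribed motifs and their linear combinations~\cite{Marx,CDM,CDNW}, and exact clique counts in random graphs~\cite{BBB}. They do not apply to an estimator that only has statistical guarantees. We borrow from this literature the use of inclusion--exclusion over colored edges. Our encoding of the worst-case instance starts from the random local views of Dinur and Manurangsi~\cite{DM}.

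\paragraph{Organisation and notation.}
Section~\ref{sec:setting} gives the setting and the hypotheses. Section~\ref{sec:main} states two propositions and derives the main results from them. The propositions are proved in Sections~\ref{sec:gadget} and~\ref{sec:deriv}. We write $[k]=\{1,\dots,k\}$, and $\log$ is the natural logarithm. Constants in $D^{O(D)}$ are absolute. From Section~\ref{sec:main} on, constants in $\asymp$ depend only on the fixed parameters $\epsilon,\delta$.

\section{Setting and goal}\label{sec:setting}

\subsection{Stochastic block model and separating polynomials}

\paragraph{Stochastic Block Model.}
The labels $z_1,\dots,z_n$ are i.i.d.\ uniform on $[K]$. Given $z$, the variables $Y_{uv}\in\{0,1\}$ are independent, with mean $p$ if $z_u=z_v$ and mean $q$ otherwise. Throughout, $\epsilon\in(0,1/2)$ is fixed and
\[
K\ge n^{1/2+\epsilon},\qquad 0<q\le1/2,\qquad \bar q:=q(1-q)=n^{-1/r}.
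\]
The value of $p\in[0,1]$ is arbitrary. We write $\P_=$ and $\P_{\ne}$ for the laws given $z_1=z_2$ and given $z_1\ne z_2$.

\paragraph{Separating polynomials.}
We identify a function of $Y$ with its multilinear polynomial. We say that $f$ \emph{separates} if it does not depend on $Y_{12}$ and
\begin{equation}\label{eq:sep}
\Delta:=\E_=f-\E_{\ne}f\ne0,\qquad \var_=(f)\vee\var_{\ne}(f)\le n^{\epsilon/20}\Delta^2.
\end{equation}
This is weaker than the criterion of~\cite{CGV2}, which asks for variances $o(\Delta^2)$.

It also covers weak recovery in the sense of~\cite{SW,CMSW}, when $n^{-\epsilon/30}\le q\le p\le1-q$. Indeed, suppose that $f$ has correlation at least a constant $c>0$ with $\mathbf 1\{z_1=z_2\}$. Normalize $\E f=0$ and $\E f^2=1/K$. Then $\E_=f\ge c/2$, $\E_=f^2\le1$ and $\E_{\ne}f^2\le2/K$. Let $f_b$ be $f$ with $Y_{12}$ frozen to $b$. Under both laws $Y_{12}$ is independent of the other entries, so some $b$ satisfies
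\[
\E_=f_b\ge c/2,\qquad \E_=f_b^2\le1/q,\qquad \E_{\ne}f_b^2\le2/(Kq)=o(1).
\]
This $f_b$ separates for large $n$.

\paragraph{Running time.}
A Boolean circuit of fan-in two \emph{computes} $f$ if it outputs the integer $f(Y)$, in binary, for every graph $Y$. Since~\eqref{eq:sep} is invariant under scaling, rational coefficients are covered by clearing denominators.

\subsection{The worst-case problem}

An instance of $\GC_\delta(N,M)$ is an $N$-partite graph with $M$ vertices in each part. It is \emph{positive} if it has a clique of size $N$. It is \emph{negative} if all its cliques have fewer than $(1-\delta)N$ vertices. The task is to distinguish the two cases. Each of our corollaries uses one of the following hypotheses.

\begin{itemize}
\item[(H1)] For no $\theta<1$ does 3SAT with $N$ clauses have circuits of size $2^{O(N^\theta)}$.
\item[(H2)] For some $\theta>0$, no circuits of size $M^{\theta\log M}$ solve $\GC_{1/2}(\lceil10\log M\rceil,M)$ for all large $M$.
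\end{itemize}

Hypothesis (H1) is a circuit version of the weakened forms of the Exponential Time Hypothesis (ETH) discussed in~\cite{MIT}. We assume neither ETH nor Gap-ETH. Hypothesis (H2) holds if detecting a planted clique in $G(M,1/2)$ requires size $M^{\Omega(\log M)}$, which is the circuit form of the hypothesis of~\cite{MRS}. To see this, take each part to be a copy of the vertex set.

\subsection{Heuristic motivation}

Counting a connected motif with $e$ edges and $v$ nodes besides $1,2$ gives a squared signal-to-noise ratio of at most about $(n/K^2)^v(\lambda^2/q)^e$. Since $n/K^2\le n^{-2\epsilon}$, a useful motif has $e\gtrsim\epsilon rv$. Such dense motifs are hard to find in the worst case. We therefore want to feed $f$ a graph that contains one exactly when a Clique instance is positive.

There are two obstacles. First, $f$ may contain terms that are negligible on the SBM but huge on our graph. Second, every node already has a community, so we must erase some communities to make room for the instance. Condition~\eqref{eq:sep} gives no direct control on $f$ after this erasure. Proposition~\ref{prop:deriv} deals with both.

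\section{Main Result}\label{sec:main}

Fix $\delta\in(0,1)$. We consider integers $D\ge3$, $M\ge2$ and $N$ such that
\begin{equation}\label{eq:range}
c_1D\log D\le N\le c_2\,\frac{L\log n}{\log M},\qquad\text{where}\quad L:=\frac{\log n}{\log(D/q)\,\log^5D}.
\end{equation}
Here $c_1$ is large and $c_2$ is small, both depending only on $\epsilon,\delta$. We always take $n$ large in terms of $\epsilon,\delta$. Note that $L\asymp r/\log^5D$ when $D\le1/q$. Set
\[
\omega=n^{\epsilon/4},\qquad \Gamma=\lceil16/\epsilon\rceil,\qquad I=\lceil\log_2(2D)\rceil,\qquad m=\lfloor\omega^{1/(I+1)}\rfloor,
\]
\[
B=16D^{5/2}\bar q^{-1/2},\qquad r_1=\frac{\log\omega}{2\log B},\qquad r_0=\frac{r_1}{\Gamma+2}.
\]
Condition~\eqref{eq:range} forces $D\le N\le\log^2n$. Consequently,
\begin{equation}\label{eq:facts}
m\ge(2D+2)^2,\qquad \log m\asymp\frac{\log n}{\log D},\qquad r_0\asymp L\log^5D,\qquad n^{r_0}\ge e^N\ge D^{c_1D}.
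\end{equation}

\subsection{Construction of the compatibility graph}

Let $A\subset[n]$ be a set of nodes, with a coloring $c:A\to[2D]$. We turn an instance of $\GC_\delta(N,M)$ into a random graph $X$ on $A$.

Each color $a$ \emph{holds} a set $S_a\subset[N]$ of at most $\ell$ parts. The sets $S_a$ and the integer $\ell$ are chosen in Section~\ref{sec:gadget}, independently of the instance, with $M\le M^\ell\le m^{1/4}$. A \emph{view} is a word $t\in[M]^\ell$. For color $a$, its first $|S_a|$ letters select one vertex in each held part. A view for $a$ and a view for $a'$ are \emph{compatible} if all the vertices they select form a clique. In particular, they must agree on $S_a\cap S_{a'}$.

Each $u\in A$ independently draws a uniform injection $k_u:[M]^\ell\to[m]$. We join $u$ and $u'$ in $X$ if $k_u(t)=k_{u'}(t')$ for some compatible views $t$ for $c(u)$ and $t'$ for $c(u')$.

A colored graph is \emph{rainbow} if each edge joins two different colors and no two edges join the same pair of colors.

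\begin{proposition}\label{prop:gadget}
Assume~\eqref{eq:range}, $r_1\le D$ and $L\ge c_3$, where $c_3=c_3(\epsilon,\delta)$ is large. One can choose $\ell$ and $(S_a)$ so that the following holds for every $A$ and $c$.
\begin{enumerate}
\item[(i)] For a positive instance, there are i.i.d.\ uniform variables $y_u\in[m]$, $u\in A$, such that $X$ contains every pair $uu'$ with $y_u=y_{u'}$.
\item[(ii)] For a negative instance, with probability at least $1-n^{-r_0}$, every rainbow subgraph of $X$ with $e\le D$ edges has at least $e/r_0$ nodes.
\end{enumerate}
\end{proposition}

A clique in the instance thus hides a full partition of $A$ into cliques of $X$. This partition will stand in for the erased communities.

\subsection{Derivatives of a separating polynomial}

Let $\alpha$ be a set of pairs of nodes, not containing $\{1,2\}$. We write $v(\alpha)$ for its number of endpoints other than $1,2$, and $\partial_\alpha$ for the derivative in the variables indexed by $\alpha$.

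\begin{proposition}\label{prop:deriv}
Assume~\eqref{eq:range}. Let $f$ be separating of degree at most $D$, and set $g=(f-\E_{\ne}f)/\Delta$. There exist a graph $Z$, a set $A\subset[n]\setminus\{1,2\}$, a set $\cE$ of pairs in $A\cup\{1,2\}$ not containing $\{1,2\}$, and an integer $v_*\ge1$, with the following properties.
\begin{enumerate}
\item[(i)] For every integer $v\ge v_*$,
\[
\sum_{\beta\subset\cE:\ v(\beta)\ge\Gamma v}|\partial_\beta g(Z)|\le n^{-4v}.
\]
\item[(ii)] Let $(y_u)_{u\in A}$ be i.i.d.\ uniform on $[m]$. With probability at least $1/n$, some $\alpha\subset\cE$ has $y_u=y_{u'}$ for all its pairs $uu'$ inside $A$, and satisfies
\begin{equation}\label{eq:large}
v(\alpha)\ge v_*,\qquad |\alpha|>r_1v(\alpha),\qquad |\partial_\alpha g(Z)|\ge(4D)^{-4D}n^{-2v(\alpha)}.
\end{equation}
\end{enumerate}
\end{proposition}

The next lemma turns a large coefficient into a large value.

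\begin{lemma}\label{lem:anti}
Let $h$ be multilinear of degree at most $D$, with a coefficient of absolute value $\mu$. Draw $\theta$ uniformly in $\{j/(D+2):j\in[D+1]\}$, then draw $x$ with i.i.d.\ Bernoulli$(\theta)$ entries. Then $|h(x)|\ge D^{-O(D)}\mu$ with probability at least $D^{-O(D)}$.
\end{lemma}

\begin{proof}
Let $\alpha$ index that coefficient. The polynomial $\phi(\theta)=\E_\theta\,\partial_\alpha h(x)$ has degree at most $D$, and $|\phi(0)|=\mu$. Its finite difference of order $D+1$ vanishes, so $|\phi(\theta)|\ge2^{-D-1}\mu$ at some point $\theta$ of the grid. At this point, Parseval's identity gives
\[
\E_\theta h^2\ge(\theta(1-\theta))^{|\alpha|}\phi(\theta)^2\ge D^{-O(D)}\mu^2.
\]
Hypercontractivity for biased bits~\cite[Chapter 10]{OD} gives $\E_\theta h^4\le(9(D+2))^D(\E_\theta h^2)^2$. Apply the Paley--Zygmund inequality to $h^2$.
\end{proof}

\subsection{The reduction and its consequences}

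\begin{theorem}\label{thm:main}
For $\epsilon\in(0,1/2)$ and $\delta\in(0,1)$, there are constants $c_1,c_2,C>0$ such that the following holds for large $n$. Let $K\ge n^{1/2+\epsilon}$, $0<q\le1/2$ and $p\in[0,1]$. Suppose that a circuit of size $T$ computes a separating polynomial of degree at most $D$. Then, for all $N,M$ satisfying~\eqref{eq:range}, a circuit of size $T(nD^D)^C$ solves $\GC_\delta(N,M)$ on every instance.
\end{theorem}

\begin{proof}
If $L<c_3$, then $M^N\le n^{c_2c_3}$ and exhaustive search suffices. Assume $L\ge c_3$, so that $r_0\ge2$. Take $Z,A,\cE,v_*$ from Proposition~\ref{prop:deriv}. By~\eqref{eq:large} we have $r_1\le D$, so Proposition~\ref{prop:gadget} applies.

\medskip\noindent\underline{The test.}
Draw a uniform coloring $c:A\to[2D]$ and build $X$. Independently, draw a uniform pair $(v,H)$, where $v_*\le v\le2D$ and $H$ is a set of pairs of distinct colors with $\Gamma r_0v\le|H|\le D$.

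For $e\in H$, let $X_e$ be the set of pairs of $\cE\cap X$ whose colors form $e$. Let $X_0$ be the set of pairs of $\cE$ that meet $\{1,2\}$. Consider Boolean vectors $x$ indexed by $X_0\cup\bigcup_{e\in H}X_e$. For $H'\subset H$, let $x^{H'}$ be $x$ with its entries in $\bigcup_{e\in H\setminus H'}X_e$ set to zero. Define
\[
h(x)=\sum_{H'\subset H}(-1)^{|H|-|H'|}\,g(Z\oplus x^{H'}),
\]
where $\oplus$ flips the indicated entries. Taylor's formula and inclusion--exclusion give
\begin{equation}\label{eq:h}
h(x)=\sum_{\beta:\ \beta\cap X_e\ne\emptyset\ \text{for all }e\in H}\pm\,\partial_\beta g(Z)\prod_{b\in\beta}x_b,
\end{equation}
where $\beta$ ranges over sets of coordinates of $x$. Draw $x$ as in Lemma~\ref{lem:anti}, and accept if $|h(x)|>n^{-4v}$.

\medskip\noindent\underline{Negative instances.}
Each $\beta$ in~\eqref{eq:h} contains a rainbow subgraph of $X$ with $|H|$ edges: pick one pair from each $\beta\cap X_e$. On the event of Proposition~\ref{prop:gadget}(ii), this gives $v(\beta)\ge|H|/r_0\ge\Gamma v$. Then $|h(x)|\le n^{-4v}$ by Proposition~\ref{prop:deriv}(i). By~\eqref{eq:facts}, the test accepts with probability at most $n^{-r_0}\le n^{-1}D^{-c_1D/2}$.

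\medskip\noindent\underline{Positive instances.}
Take $y$ from Proposition~\ref{prop:gadget}(i). Its law given $c$ does not depend on $c$, so it is independent of $c$. With probability at least $1/n$, there is a set $\alpha$ as in Proposition~\ref{prop:deriv}(ii). Choose one as a function of $y$. Its pairs inside $A$ belong to $X$, and their number is at least
\[
|\alpha|-2v(\alpha)\ge(r_1-2)v(\alpha)\ge\Gamma r_0v(\alpha).
\]
In particular $v(\alpha)\ge r_0$.

With conditional probability at least $D^{-O(D)}$, three things happen: $c$ is injective on the endpoints of $\alpha$ in $A$; $v=v(\alpha)$; and $H$ is the set of color pairs of $\alpha$ inside $A$. Then $\alpha$ occurs in~\eqref{eq:h}. By Lemma~\ref{lem:anti}, with a further probability at least $D^{-O(D)}$,
\[
|h(x)|\ge D^{-O(D)}n^{-2v}\ge n^{-3v}.
\]
The last step uses $v\ge r_0$ and~\eqref{eq:facts}. The test therefore accepts with probability at least some $p_*=n^{-1}D^{-O(D)}$.

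\medskip\noindent\underline{The circuit.}
For large $c_1$, negative instances are accepted with probability at most $p_*/2$. Repeat the test $O((NM)^2/p_*)$ times, and accept if the acceptance frequency exceeds $3p_*/4$. By Chernoff's bound, the error probability is below $2^{-(NM)^2}$. Hence one choice of the randomness is correct on all instances, and we fix it.

Each test compares the absolute value of the integer $\Delta h(x)$ with a fixed threshold. This integer is a signed sum of at most $2^D$ values of $f$, at graphs computed from the instance in size $n^{O(1)}$. The size bound follows.
\end{proof}

\paragraph{The cost of motif counting.}
Fix $\eta>0$ and write $\chi=\log_n(K)$. Assume that
\begin{equation}\label{eq:above}
\chi\le1-\eta,\qquad \lambda\ge\bar q^{\,1-\chi-\eta},\qquad q+2\lambda\le1,\qquad 1/\eta\le r=o(\log n).
\end{equation}
Let $\gamma=\lfloor r\rfloor$. The blow-up motif $G_{4,\gamma,1/2}$ of~\cite{CGV2} has $4\gamma$ nodes besides its two roots, and $4\gamma^2+2\gamma$ edges. By~\cite[Proposition 3.2]{CGV2}, its centered count has both variances at most $4\Delta^2/\rho$, provided that $\rho>1$ and
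\[
\Big(\frac{\lambda^2}{2\bar q}\Big)^{\gamma+1/2}\ge\frac{2K^2(4\gamma)^5\rho}{n},\qquad \lambda^{\gamma+1/2}\ge\frac{2K(4\gamma)^5\rho}{n}.
\]
Under~\eqref{eq:above}, the left-hand sides are at least $n^{2\chi-1+3\eta/2-o(1)}$ and $n^{\chi-1+\eta/2}$, so $\rho=n^{\eta/4}$ is admissible. This gives a separating polynomial of degree at most $6r^2$. Enumeration computes it in size $n^{4r+O(1)}$ when $q$ is a rational with $O(\log n)$ bits.

\begin{corollary}\label{cor:dense}
Assume {\rm(H1)}. Let $K\ge n^{1/2+\epsilon}$ and $r=(\log n)^{a+o(1)}$ with $0<a<1$. Let $b<1+a$. There is no sequence of circuits of size $\exp((\log n)^b)$ computing, for all large $n$, separating polynomials of degree at most $(\log n)^b$.
\end{corollary}

\begin{proof}
Suppose that such circuits exist. We may assume $b\ge1$. Fix $b'\in(b,1+a)$.

The PCP theorem of~\cite{BS,Dinur} maps a 3SAT formula with $N_0$ clauses, in polynomial time, to one with $N=N_0\log^{O(1)}N_0$ clauses. Satisfiability is preserved. If the first formula is unsatisfiable, every assignment satisfies fewer than $(1-\delta)N$ clauses of the second, for an absolute $\delta>0$. As in~\cite{FGLSS}, create one part per clause, listing its satisfying assignments, and join consistent assignments. After padding with isolated vertices, this is an instance of $\GC_\delta(N,8)$.

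Take $n=\lceil\exp(N^{1/b'})\rceil$ and $D=\lfloor(\log n)^b\rfloor$. Then $L=(\log n)^{a+o(1)}$, so~\eqref{eq:range} holds for large $N$. Theorem~\ref{thm:main} gives circuits for 3SAT of size $\exp(N_0^{b/b'+o(1)})$, contradicting (H1).
\end{proof}

Motif counting has size $\exp((\log n)^{1+a+o(1)})$, so the exponent $1+a$ is sharp under~\eqref{eq:above}. When also $r\le\sqrt{\log n}$, its degree is $O(\log n)$. Logarithmic-degree polynomials then succeed, but under (H1) no successful one has polynomial-size circuits. This rules out, for example, separation by $O(\log n)$ steps of power iteration on any efficiently computable matrix whose entries have bounded degree.

At these densities, the KS condition~\eqref{eq:KS} forces $K\le n^{1/2+o(1)}$. The whole region $K\ge n^{1/2+\epsilon}$ opened by~\eqref{eq:new} is therefore closed to efficiently computable polynomials of logarithmic degree.

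\begin{corollary}\label{cor:fixed}
Assume {\rm(H2)}, and let $K\ge n^{1/2+\epsilon}$. Fix $r$ and $D\ge3$. If circuits of size $n^\tau$ compute separating polynomials of degree at most $D$ for all large $n$, then
\[
\tau\ge\frac{c\,r}{\log^5D}-C,
\]
where $c,C>0$ depend only on $\epsilon$ and on the constant $\theta$ in {\rm(H2)}.
\end{corollary}

\begin{proof}
Let $N=\lceil10\log M\rceil$ and $n=\lceil\exp(20\log^2M\log^5D/(c_2r))\rceil$. Since $L\to r/\log^5D$, Condition~\eqref{eq:range} holds for large $M$. Theorem~\ref{thm:main} gives circuits of size $n^{\tau+C+o(1)}$. Hence $20(\tau+C)\log^5D\ge\theta c_2r$.
\end{proof}

Under~\eqref{eq:above}, the best exponent among polynomials of degree $r^{O(1)}$ is thus $r^{1-o(1)}$ as $r\to\infty$. We do not know whether the factor $\log^5D$ can be removed.

\paragraph{Planted subgraphs.}
Let $S$ contain each node independently with probability $1/K$. Let $\P'$ be any law obtained from $G(n,q)$ by modifying pairs inside $S$. Planted cliques and planted dense subgraphs are examples. Theorem~\ref{thm:main} and both corollaries also hold for polynomials satisfying~\eqref{eq:sep} with $(\P',G(n,q))$ in place of $(\P_=,\P_{\ne})$. The only change to the proof is given at the end of Section~\ref{sec:deriv}.

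\section{Proof of Proposition~\ref{prop:gadget}}\label{sec:gadget}

A set $R$ of colors is \emph{good} for a colored graph if the nodes with color in $R$ induce a connected subgraph, and every node has a neighbor with color in $R$. The proof rests on the following lemma.

\begin{lemma}\label{lem:sample}
For each $\zeta\in(0,1)$, there is $c_\zeta\ge1$ with the following property. Let $F$ be a nonempty rainbow graph with at most $D$ edges and $|E(F)|\ge d|V(F)|$. Let $R$ contain each color independently with probability $\kappa\ge c_\zeta\log^3(D)/d$. Then $F$ has a nonempty subgraph $F'$, not depending on $R$, for which $R$ is good with probability at least $1-\zeta$.
\end{lemma}

We first deduce the proposition. Set
\[
\zeta=(2e)^{-1/\delta},\qquad J=\frac{8\log n}{\log m},\qquad d=\frac{r_0}{J},\qquad \kappa=\frac{c_\zeta\log^3D}{d},\qquad \ell=\lfloor2\kappa N\rfloor.
\]
By~\eqref{eq:facts}, $\kappa\asymp1/(L\log D)$. So $\kappa\le1$ for large $c_3$, and~\eqref{eq:range} gives $M^\ell\le m^{1/4}$ for small $c_2$. Since $r_1\le D$, we also have $\kappa N\ge N/r_1\ge c_1\log D$.

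\medskip\noindent\underline{Step 1: choice of the sets $S_a$.}
Draw independent copies $R_1,\dots,R_N\subset[2D]$ of $R$, and let $S_a=\{j:a\in R_j\}$. The probability that some $|S_a|$ exceeds $\ell$ is at most $2De^{-\kappa N/3}<1/2$.

For a given $F$ as in the lemma, the probability that more than $\delta N$ of the $R_j$ are not good for $F'$ is at most $2^N\zeta^{\delta N}=e^{-N}$. Up to color-preserving isomorphism, there are $D^{O(D)}$ such graphs without isolated nodes. For large $c_1$, we can therefore fix $(R_j)$ so that all $|S_a|\le\ell$, and at least $(1-\delta)N$ of the $R_j$ are good for each $F'$.

\medskip\noindent\underline{Step 2: positive instances.}
Fix a clique of size $N$. For each color $a$, fix a view $t_a$ that selects vertices of this clique. These views are pairwise compatible. The variables $y_u=k_u(t_{c(u)})$ satisfy (i).

\medskip\noindent\underline{Step 3: dense compatible graphs yield cliques.}
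Let $F$ be as in Step 1. Suppose that each node carries a view, with compatible views along every edge. If $R_j$ is good for $F'$, connectivity shows that all nodes of $F'$ holding part $j$ select the same vertex $w_j$. If $R_{j'}$ is also good, then a node holding $j$ has a neighbor holding $j'$, so $w_j$ and $w_{j'}$ are adjacent. We obtain a clique of size at least $(1-\delta)N$. Hence no such $F$ exists for a negative instance.

\medskip\noindent\underline{Step 4: negative instances.}
Suppose that $X$ has a rainbow subgraph $F$ with $w$ nodes, none isolated, and with $r_0w<|E(F)|\le D$. Then $w>2r_0$. Mark each edge $uu'$ by a value $s=k_u(t)=k_{u'}(t')$ that places it in $X$. Let $F_s$ be the graph formed by the edges marked $s$.

The views $k_u^{-1}(s)$ are compatible along $F_s$, so Step 3 gives $|E(F_s)|\le d|V(F_s)|$. Let $P=\{(u,s):u\in V(F_s)\}$. Summing over $s$ gives $Jw<|P|\le2D$. The set $P$ involves at most $|P|/2$ marks, and $s$ lies in the range of $k_u$ for every $(u,s)\in P$.

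For given $w$ and $|P|=j$, there are at most $D^{O(D)}n^wm^{j/2}$ candidates for $P$. The ranges of the $k_u$ are independent uniform subsets of $[m]$ of size $M^\ell$. So each candidate meets the range condition with probability at most $m^{-3j/4}$. Since $m^{j/4}\ge n^{2w}$, a union bound shows that $F$ exists with probability at most $D^{O(D)}n^{-2r_0}\le n^{-r_0}$. This proves (ii). \qed

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
\underline{Step 1: an expanding subgraph.}
Split the colors into two classes so that at least half of the edges cross, and keep only those edges. We extract an expander by a potential argument in the style of~\cite{KS}.

Let $\psi(e)=1-\log(e)/(2\log D)$ for integers $1\le e\le D$. Set $\Psi(e)=e\psi(e)$ and $\Psi(0)=0$. Choose a nonempty subgraph $F'$, with $e$ edges and $w$ nodes, that maximizes $\mu=\Psi(e)/w$. Since $\psi\ge1/2$, we have $\mu\ge d/4$. Deleting a node of degree $j$ gives $\mu\le\Psi(e)-\Psi(e-j)\le j$. All degrees of $F'$ are thus at least $k:=d/4$.

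Consider a cut of $F'$ with $b$ crossing edges and with $e_1\le e_2$ edges inside its two sides. Maximality gives $\Psi(e_1)+\Psi(e_2)\le\Psi(e)$. If $e_1>0$, then $e\ge2e_1$ yields
\[
b\ge e_1\big(\psi(e_1)-\psi(e)\big)\ge\frac{e_1}{2\log_2D}.
\]
So $F'$ has conductance at least $1/(5\log_2D)$.

For a bipartite graph without isolated nodes, let $\sigma_2$ be the second singular value of its degree-normalized biadjacency matrix. Call $1-\sigma_2^2$ its \emph{gap}. By Cheeger's inequality, the gap of $F'$ is at least $\xi_0=1/(50\log_2^2D)$.

\medskip\noindent\underline{Step 2: sampling one side.}
Consider a rainbow bipartite graph with sides $U,W$ and gap $\xi\ge\xi_0/4$. Assume that its degrees satisfy $d_w\ge k$ on $W$. For $x\in\mathbb R^W$, put
\[
Q(x)=\sum_{u\in U}\min_{t\in\mathbb R}\sum_{w\sim u}(x_w-t)^2,\qquad V(x)=\min_{t\in\mathbb R}\sum_{w\in W}d_w(x_w-t)^2.
\]
The gap is the minimum of $Q/V$ over nonconstant $x$. Write $Q=\sum_aQ_a$ according to the color $a$ of $u$. In a rainbow graph, nodes of the same color have disjoint neighborhoods. Hence $Q_a\le V/k\le Q/(k\xi)$.

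We use the matrix Chernoff bound~\cite{Tropp}: if independent positive semidefinite $s\times s$ matrices have norm at most $t$ and expected sum $\kappa\,\mathrm{Id}$, then their sum dominates $\kappa\,\mathrm{Id}/2$ except with probability $se^{-\kappa/(8t)}$. Apply it on $\mathbb R^W$ modulo constants, with the inner product given by $Q$. We get $\sum_{a\in R}Q_a\ge\kappa Q/2$, except with probability $De^{-\kappa k\xi/8}$.

Now delete the nodes of $U$ whose color is not in $R$. The neighbors of a node have distinct colors. So every $w\in W$ keeps between $\kappa d_w/2$ and $2\kappa d_w$ neighbors, except with probability $2De^{-\kappa k/8}$. The resulting graph then has gap at least $\xi/4$.

\medskip\noindent\underline{Step 3: sampling both sides.}
Apply Step 2 to $F'$. The surviving nodes of $U$ keep their degrees, and the two sides use disjoint colors. We can therefore apply Step 2 again with the sides exchanged. The subgraph induced by the colors in $R$ then has positive gap, so it is connected.

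Finally, some node of $F'$ has no neighbor with color in $R$ with probability at most $2De^{-\kappa k}$. The total failure probability is at most $8De^{-\kappa k\xi_0/32}$. This is at most $\zeta$ for large $c_\zeta$.
\end{proof}

\section{Proof of Proposition~\ref{prop:deriv}}\label{sec:deriv}

\subsection{Notation and preliminaries}

Put $\sigma^2=n^{\epsilon/20}$. Then $\E_=g=1$, $\E_{\ne}g=0$, and both variances are at most $\sigma^2$. Only sets $\alpha$ with $|\alpha|\le D$ matter, and they have $v(\alpha)\le2D$. At most $n^v(4D)^{2e}$ of them have $v(\alpha)=v$ and $|\alpha|=e$. We call $\alpha$ \emph{sparse} if $|\alpha|\le r_1v(\alpha)$, and \emph{dense} otherwise.

Suppose that $Y$ has independent entries with variances $\nu_b$. Expanding $g$ in centered monomials gives
\begin{equation}\label{eq:parseval}
\sum_{|\alpha|=e}\Big(\prod_{b\in\alpha}\nu_b\Big)\,\E\big[(\partial_\alpha g(Y))^2\big]\le\binom De\E\big[g(Y)^2\big],
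\end{equation}
because a monomial of degree $j\le D$ is counted $\binom je$ times on the left.

\paragraph{Erasing communities.}
Let $K_0=m^{I+1}\le\omega$. Draw $z_3,\dots,z_n$ and set $A=\{u\ge3:z_u\le K_0\}$. Given these labels, let $Z$ have independent entries. Their mean is $p$ for pairs $u,u'\ge3$ with $z_u=z_{u'}>K_0$, and $q$ for all other pairs. Given $(A,Z)$, the labels of the nodes of $A$ are i.i.d.\ uniform on $[K_0]$.

For $j\in\{1,2\}$, set $z_1=1$ and $z_2=j$. Obtain $Y^{(j)}$ from $Z$ by redrawing, with mean $p$, all pairs whose endpoints share a label in $[K_0]$. Then $Y^{(1)}$ has law $\P_=$ and $Y^{(2)}$ has law $\P_{\ne}$.

\paragraph{A sequence of scales.}
Identify $[K_0]$ with the words of length $I+1$ over $[m]$. For $0\le i\le I$, let $\cE_i$ consist of
\begin{itemize}
\item the pairs in $A$ whose labels share their first $I-i$ letters;
\item all pairs between $\{1,2\}$ and $A$.
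\end{itemize}
Thus $\cE_0\subset\dots\subset\cE_I$. Apart from the unused pair $\{1,2\}$, both $Y^{(j)}$ agree with $Z$ outside $\cE_0$.

Let $\cF_i$ be generated by $A$, $Z$ and the first $I-i$ letters of the labels in $A$. Define
\[
w(\alpha)=\omega^{v(\alpha)}(4D)^{|\alpha|},\qquad
\cN_i=\sum_{\alpha\subset\cE_i:\ v(\alpha)\ge\Gamma^i}w(\alpha)|\partial_\alpha g(Z)|,\qquad
\pi_i=\frac{4^{-i}}{20\sigma^2}.
\]
The variable $\cN_i$ is $\cF_i$-measurable. We write $\cN_i^{\rm sp}$ for the contribution of sparse sets to $\cN_i$.

\subsection{Choice of the scale}

The variable $W=g(Y^{(1)})-g(Y^{(2)})$ has mean $1$ and second moment at most $5\sigma^2$. By the Paley--Zygmund inequality, $\P(|W|\ge1/2)\ge\pi_0$. Taylor's formula at $Z$ gives
\[
|W|\le2\sum_{\emptyset\ne\alpha\subset\cE_0}|\partial_\alpha g(Z)|\le\cN_0/2.
\]
Hence $\P(\cN_0\ge1)\ge\pi_0$. On the other hand, $\cN_I=0$ because $\Gamma^I>2D$. We can therefore fix $i<I$ with
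\begin{equation}\label{eq:scale}
\P(\cN_i\ge1)\ge\pi_i,\qquad \P(\cN_{i+1}\ge1)<\pi_i/4.
\end{equation}

\subsection{Sparse sets cannot dominate}

We have no moment bound for $g$ at $Z$. We obtain a substitute by restoring the erased communities. Write $Y=Y^{(2)}$, with $z_1=1$ and $z_2=2$. Call $\alpha$ \emph{transversal} if its endpoints, together with $1$ and $2$, have distinct labels. Let $\tau_\alpha$ be the indicator of this event. Define
\[
U=\E\Big[\sum_\alpha w(\alpha)\,\tau_\alpha\,|\partial_\alpha g(Y)|\ \Big|\ \cF_0\Big],
\]
where the sum runs over sparse $\alpha$ with endpoints in $A\cup\{1,2\}$ and $v(\alpha)\ge\Gamma^i$.

\paragraph{Mean of $U$.}
Consider the sets $\alpha$ with $v(\alpha)=v$ and $|\alpha|=e$, anywhere in $[n]$. Given $z$, each pair of a transversal set has variance $\bar q$. Apply~\eqref{eq:parseval} conditionally on $z$, and then the Cauchy--Schwarz inequality:
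\[
\E\sum_\alpha\tau_\alpha|\partial_\alpha g(Y)|\le\big(n^v(4D)^{2e}\big)^{1/2}\big(D^e\bar q^{-e}\sigma^2\big)^{1/2}.
\]
The law of $(z,Y)$ is invariant under permutations of the labels $3,\dots,K$. Condition on $Y$ and on the unlabeled partition. A transversal set then has all its $v$ non-root endpoints in $A$ with probability at most $(K_0/K)^v$. The sets of type $(v,e)$ therefore contribute to $\E U$ at most
\[
\sigma\Big(\frac{\omega K_0\sqrt n}{K}\Big)^vB^e\le\sigma\,\omega^{-2v}B^e.
\]
This is where we use $K\ge n^{1/2+\epsilon}$. Since $\sum_{e\le r_1v}B^e\le2\omega^{v/2}$, summing over $v\ge\Gamma^i\ge i+1$ gives $\E U\le\sigma\omega^{-i-1}$. For large $n$, Markov's inequality yields
\begin{equation}\label{eq:U}
\P(U>1/12)\le12\sigma\omega^{-i-1}\le\pi_i/4.
\end{equation}

\paragraph{Comparison of $Y$ and $Z$.}
The two graphs agree outside $\cE_i$. For $\alpha\subset\cE_i$, Taylor's formula gives
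\[
|\partial_\alpha g(Z)|\le|\partial_\alpha g(Y)|+\sum_{\alpha\subsetneq\beta\subset\cE_i}|\partial_\beta g(Z)|.
\]
Given $\cF_0$, the last letters of the labels in $A$ are i.i.d.\ uniform. So $\E[\tau_\alpha\mid\cF_0]\ge1-\binom{2D+2}{2}/m\ge1/2$ by~\eqref{eq:facts}. Multiply the display by $\tau_\alpha$, take conditional expectations, and divide by $\E[\tau_\alpha\mid\cF_0]$:
\[
|\partial_\alpha g(Z)|\le2\,\E\big[\tau_\alpha|\partial_\alpha g(Y)|\ \big|\ \cF_0\big]+\sum_{\alpha\subsetneq\beta\subset\cE_i}|\partial_\beta g(Z)|.
\]
We sum this with weights $w(\alpha)$ over the sparse sets appearing in $\cN_i$. Each $\beta$ on the right also appears in $\cN_i$, and
\[
\sum_{\alpha\subsetneq\beta}w(\alpha)\le\Big[\Big(1+\frac1{4D}\Big)^D-1\Big]w(\beta)\le\frac{w(\beta)}3.
\]
We conclude that
\begin{equation}\label{eq:sparse}
\cN_i^{\rm sp}\le2U+\cN_i/3.
\end{equation}

\subsection{Conclusion}

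By~\eqref{eq:scale} and~\eqref{eq:U}, the event
\[
\Omega=\{\cN_i\ge1,\ \cN_{i+1}<1,\ U\le1/12\}
\]
has probability at least $\pi_i/2\ge1/n$. On $\Omega$, Inequality~\eqref{eq:sparse} shows that dense sets contribute at least $1/2$ to $\cN_i$. One of them must satisfy~\eqref{eq:large} with $v_*=\Gamma^i$. Otherwise their contribution would be at most
\[
\sum_{v\ge1}\sum_{e=1}^D n^v(4D)^{2e}\,\omega^v(4D)^e\,(4D)^{-4D}n^{-2v}<\frac12.
\]

Fix an atom of $\cF_{i+1}$ on which $\Omega$ has conditional probability at least $1/n$. This fixes $Z$, $A$ and $\cE:=\cE_{i+1}$. Since $\cN_{i+1}$ is $\cF_{i+1}$-measurable, it is smaller than $1$ on this atom. For $v\ge v_*$, we obtain
\[
\sum_{\beta\subset\cE:\ v(\beta)\ge\Gamma v}|\partial_\beta g(Z)|\le\omega^{-\Gamma v}\cN_{i+1}\le n^{-4v},
\]
which is (i).

On this atom, the letters $y_u$ in position $I-i$ of the labels are i.i.d.\ uniform on $[m]$. The pairs of $\cE_i$ inside $A$ are exactly the pairs of $\cE$ inside $A$ with equal $y$. This gives (ii). \qed

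\medskip
For planted subgraphs, drop the two roots and let $A=\{u:z_u\le K_0\}$. Take $Z=Y^{(2)}\sim G(n,q)$ independent of $z$. Obtain $Y^{(1)}\sim\P'$ by modifying $Z$ inside $S=\{u:z_u=1\}$. Every step above, and the proof of Theorem~\ref{thm:main}, then applies unchanged.

\end{document}
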